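# Estimation Errors Need Not Accumulate in Observer-based Control under STL Formation Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observer-based controllers for Signal Temporal Logic (STL) tasks tighten each task by the worst-case estimation error $\delta$. We ask whether this price is paid once, or once per level of an acyclic task graph. For fully actuated agents that share a coordinate frame and hold a formation behind one leader, we give a memoryless controller that meets every maximum-norm tolerance above $2\delta$, at any depth. It extends to a class of tasks with several leaders. We then prove lower bounds for scalar integrators that see only their own state and $\delta$-accurate estimates of their task neighbors. If the leader's speed is unknown, no causal design improves the factor 2 on all graphs, and feedback of relative positions needs tolerance $m\delta/2$ on a ring of $m$ agents. If the leader's speed is at most $v$ and the followers' at most $V\ge v$, the optimal tolerance on that ring over long horizons is of order $\delta(1+mv/V)$.

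**Keywords:** Multi-agent systems, Signal Temporal Logic, Observer-based control, Formation control, Performance limits.

## 1. Introduction

Agents in a multi-agent system (MAS) often have to hold a formation with agents they cannot communicate with. Signal Temporal Logic (STL) expresses such requirements (Maler and Nickovic, 2004), and prescribed performance control enforces them in closed form (Bechlioulis and Rovithakis, 2008; Lindemann and Dimarogonas, 2021). Zaccherini et al. (2026a) bridge the missing links with a $k$-hop Prescribed Performance State Observer (PPSO). On an acyclic task graph, each agent replaces the unavailable states by estimates and tightens its task by the worst-case estimation error $\delta$. Later work relaxes the observer's funnel design and allows directed switching communication (Zaccherini et al., 2026b,c).

The tightening is computed one task at a time. This suffices for an agent that follows one other agent. An agent that must stay near two others faces a further problem: both have made errors of their own, as have the agents they follow, and they may have drifted too far apart. It is therefore natural to ask whether $\delta$ is paid once, or once per level of the task graph. Reducing $\delta$ is a costly way around the question, since the observer's gain at zero error grows like $\delta^{-2}$.

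Earlier work points to a loss that grows with the network. Leader-to-formation gains build up along the paths of an acyclic graph (Tanner et al., 2004), and long formations under linear relative feedback lose coherence (Bamieh et al., 2012). In clock synchronization, bounded measurement errors force a global error linear in the diameter (Biaz and Welch, 2001). The optimal error between neighbors is logarithmic (Lenzen et al., 2010), and a logarithmic bound also holds on layered acyclic networks (Lenzen and Srinivas, 2023). Absolute feedback removes the growth in Bamieh et al. (2012), but it needs each agent to know its own desired trajectory. Here that trajectory is set by a distant leader.

We show that the growth can be avoided. The observer estimates absolute states, so the agents already share a frame and can agree on a grid. Each follower passes its estimates through a continuous staircase whose flat parts are wider than the range of the error. For formation tasks in the maximum norm, we prove the following.

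- For fully actuated agents with one leader, a memoryless law meets every tolerance $r>2\delta$ on every acyclic task graph (Corollary 14). With several leaders, the loss is independent of depth under the conditions of Corollary 15.
- The factor 2 is optimal. On a ring of $m$ scalar integrators whose leader has unknown speed, every causal design needs $r\ge2\delta(1-2/m)$ (Theorem 9).
- On that ring, feedback of relative positions needs $r\ge m\delta/2$ (Theorem 7). Linear growth persists under the errors that the PPSO actually produces (Proposition 8).
- With leader speed at most $v$, follower speed at most $V\ge v$ and a long enough horizon, the optimal tolerance on the ring lies between $1/5$ and $4$ times $\delta(1+(m-2)v/V)$ (Corollary 18).

The lower bounds concern controllers that read only their own state and the estimates of their task neighbors.

Restoring a signal to discrete levels is the principle of the regenerative repeater (Oliver et al., 1948). Continuous versions appear in analog computation (Graça et al., 2008), and confining the undecided values is the aim of metastability-containing circuits (Friedrichs et al., 2018). In formation control, quantizers have been applied to relative distances in order to use coarse information (De Persis et al., 2010). Theorem 7 adapts the shifting argument of Lundelius and Lynch (1984). We are not aware of an earlier depth-independent guarantee under bounded estimation errors, or of the matching limits.

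Section 2 sets up the problem and Section 3 proves the lower bounds. Section 4 constructs the controllers, Section 5 evaluates the bounds on an example, and Section 6 lists open questions.

## 2. Preliminaries and Problem Setting

**Notation:** $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. Inequalities, $\min$, $\max$ and scalar functions act on vectors componentwise. A scalar added to a vector is added to each component. For $L>0$, $\lfloor s\rfloor_L$ and $\lceil s\rceil_L$ round $s$ down and up to $L\mathbb Z$. We write $\operatorname{sat}(s)=\max\{-1,\min\{1,s\}\}$. Inequalities for derivatives hold almost everywhere.

### 2.1 Multi-agent systems

Each agent has state $x_i\in\mathbb R^n$ and dynamics

$$\dot x_i=f_i(x_i)+g_i(x_i)u_i+w_i(t),\qquad t\in[0,T].\tag{1}$$

**Assumption 1.** The maps $f_i$ and $g_i$ are locally Lipschitz, $g_i(x_i)g_i(x_i)^\top$ is positive definite for all $x_i$, and $w_i$ is measurable and bounded.

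The task graph has an edge $(i,j)$ if the task of agent $i$ involves agent $j\ne i$. Let $\mathcal N_i$ be the set of these task neighbors. Agent $i$ is a *leader* if $\mathcal N_i=\emptyset$, and a *follower* otherwise.

**Assumption 2.** The task graph is acyclic, and the leaders' trajectories are Lipschitz on $[0,T]$.

Leaders may pursue individual tasks with controllers of their own. Their Lipschitz constants are unknown unless we state otherwise.

### 2.2 STL formation tasks

The formation is described by offsets $p_i\in\mathcal C^1([0,T],\mathbb R^n)$. Agent $i$ knows $p_i$, and $p_j$ for $j\in\mathcal N_i$. With $y_i:=x_i-p_i$, the task of follower $i$ is

$$\phi_i=G_{[a,b]}\bigwedge_{j\in\mathcal N_i}\big(\|y_i-y_j\|_\infty\le r_{ij}\big),\qquad 0\le a<b=T.\tag{2}$$

Here $G_{[a,b]}\psi$ means that $\psi$ holds at every time in $[a,b]$. With one leader and exact information, any positive tolerances $r_{ij}$ can be met.

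### 2.3 State observer

Follower $i$ holds an estimate $\hat x^i_j$ of each task neighbor $j$. It equals $x_j$ if the two agents communicate. Put $\hat y^i_j:=\hat x^i_j-p_j$.

**Assumption 3.** If $x_j$ is Lipschitz on $[0,T]$, then $\hat x^i_j$ is defined and Lipschitz on $[0,T]$, and $\|\hat x^i_j-x_j\|_\infty<\delta$ on $[a,b]$.

This is the guarantee of the $k$-hop PPSO, applied to each coordinate with error bounds at most $\delta$ on $[a,b]$ (Zaccherini et al., 2025, Thm. 2). In that observer, the estimates of $x_j$ are driven by $x_j$ alone. Our controllers work with any observer that satisfies Assumption 3.

**Problem 4.** Determine how small the tolerances in (2) can be, in terms of $\delta$ and the depth of the task graph, and find decentralized controllers that attain them.

**Remark 5.** For a single predicate, $r_{ij}>\delta$ suffices (Zaccherini et al., 2026a, Ex. 14). Conjunctions like (2) appear in the case study of that paper, but its Theorem 23 does not cover them. Its Assumption 19(i) allows the derivative of the robustness in $x_i$ to vanish only at a global maximum. For the smooth minimum of $r^2-|x_i-x_j|^2$ and $r^2-|x_i-x_l|^2$, this derivative vanishes at the midpoint of $x_j$ and $x_l$. That point is a global maximum only if $x_j=x_l$.

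## 3. Limits of Observer-based Task Satisfaction

In this section $n=1$, $\dot x_i=u_i+w_i$, $p_i=0$, $r_{ij}=r$ and $[a,b]=[0,T]$. There is one leader, labelled $0$, and the initial states are fixed.

**Definition 6.** A *design* gives each follower a causal controller, static or dynamic, that reads $x_i$ and $(\hat x^i_j)_{j\in\mathcal N_i}$. An *execution* is specified by:

- a Lipschitz leader trajectory;
- bounded disturbances;
- Lipschitz estimates with $\hat x^i_j(0)=x_j(0)$ and $|\hat x^i_j-x_j|<\delta$ on $[0,T]$.

The design *achieves* $r$ if, in every execution, each follower's closed loop has a unique solution with bounded input and all tasks hold. The design is *relative* if each $u_i$ depends only on time and on the past of the differences $\hat x^i_j-x_i$.

When no two task neighbors communicate, the controller of Zaccherini et al. (2026a, Eq. (13)), applied to formation predicates alone, is relative.

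Under a design that achieves $r$, all trajectories are Lipschitz. A partly specified execution can therefore be completed: hold each specified estimation error constant from then on, and give exact estimates to the remaining agents. We do so without further mention.

For $m\ge3$, put $M:=m-2$. The *ring* $\mathcal R_m$ has agents $0,\dots,m-1$. Agent $s\in\{1,\dots,M\}$ has the single task neighbor $s-1$. Agent $m-1$ has the task neighbors $0$ and $M$, so its task forces

$$|x_M(t)-x_0(t)|\le2r.\tag{3}$$

### 3.1 Relative feedback

**Theorem 7.** *Let $j,l$ be distinct task neighbors of a follower $i$. Let $H$ consist of $j$, $l$ and all agents reachable from them. Let $\Delta$ be the distance from $j$ to $l$ in the undirected task graph restricted to $H$. A relative design that achieves $r$ has $r\ge(\Delta+2)\delta/2$. On $\mathcal R_m$, this gives $r\ge m\delta/2$.*

**Proof.** Fix $0<\kappa<\delta$. Start from the execution with a resting leader, no disturbances and exact estimates. By symmetry assume $x_l(T)\ge x_j(T)$.

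For $q\in H$, let $s_q$ be $\kappa$ times the distance from $j$ to $q$ within $H$. Add $s_qt/T$ to $x_q$ and to every estimate held by $q$, and set $w_q=s_q/T$. The differences read by $q$ do not change, so neither does its input. All task neighbors of $q$ lie in $H$, and the new estimation errors are at most $\kappa$. We obtain an execution with $x_l(T)-x_j(T)\ge\kappa\Delta$, in which $i\notin H$ has exact estimates.

In this execution, shift $x_i$ and its estimates by $\pm\kappa t/T$ in the same way. By acyclicity, its task neighbors are unaffected. The two signs give

$$x_i(T)+\kappa-x_j(T)\le r,\qquad x_l(T)-x_i(T)+\kappa\le r.$$

Add these inequalities and let $\kappa\to\delta$. On $\mathcal R_m$ we have $\Delta=M$. ∎

The accumulation does not need adversarial errors. Let consecutive agents of $\mathcal R_m$ communicate only through a relay of their own, take $k=2$, and use constant observer funnels of half-width $\delta$. The PPSO (Zaccherini et al., 2026a, Eq. (6)) then reduces to

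$$\dot{\hat x}^i_j=h(x_j-\hat x^i_j),\tag{4}$$

where $h$ is a smooth, odd, increasing bijection from $(-\delta,\delta)$ onto $\mathbb R$.

**Proposition 8.** *If a relative design achieves $r$ on $\mathcal R_m$ in all executions whose estimates are generated by (4), then $r\ge(m-2)\delta/2$.*

**Proof.** Take the execution with a resting leader and no disturbances. For $1\le s\le M$, let $u_s$ be the input and $\eta_s=\hat x^s_{s-1}-x_s$. Let $B$ be a common Lipschitz constant of the $\eta_s$. Assume $\sum_s\eta_s(T)\ge0$; otherwise reverse the leader's motion below.

Put $x_0'=x_0(0)+vt$. Recursively, let $\hat x_s'$ be the response of (4) to $x'_{s-1}$, and put $x'_s=\hat x'_s-\eta_s$. The lag $\lambda_s=x'_{s-1}-\hat x'_s$ satisfies

$$\dot\lambda_s=\dot x'_{s-1}-h(\lambda_s),\qquad\lambda_s(0)=0.$$

Hence $|h(\lambda_s)|$ is at most the Lipschitz constant of $x'_{s-1}$, and $x'_s$ is Lipschitz. The controllers read the same differences as before. So this is an execution with the bounded disturbances $w_s=\dot x'_s-u_s$.

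Suppose $\dot x'_{s-1}\ge v'>0$ on $[t_0,T]$. Then $\dot\lambda_s\ge v'/2$ whenever $h(\lambda_s)\le v'/2$. On $[t_0+4\delta/v',T]$ we therefore have $h(\lambda_s)\ge v'/2$ and $\dot x'_s\ge v'/2-B$. Applying this $M$ times shows that every $\lambda_s(T)$ tends to $\delta$ as $v\to\infty$. Since $x'_0-x'_M=\sum_s(\lambda_s+\eta_s)$, inequality (3) gives $2r\ge M\delta$. ∎

### 3.2 Arbitrary causal feedback

A follower with memory might try to signal its position through its own motion. The next proof shows that tolerances below $2\delta$ leave no room for this.

**Theorem 9.** *Let all agents of $\mathcal R_m$ start at $0$. Every design that achieves $r$ has $r\ge2\delta(1-2/m)$.*

**Proof.** Assume $r<2\delta$, since otherwise there is nothing to prove. Put $\sigma=r-\delta$ and $\sigma_+=\max\{\sigma,0\}<\delta$. All follower disturbances are zero, and a *signal* is a Lipschitz function that vanishes at $t=0$. Let $\Phi_s(\xi)$ be the trajectory of agent $s$ when its estimate is $\xi$.

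**Step A (each chain agent stays near its estimate).** We show by induction on $s=1,\dots,M$ that, for every signal $\xi$, $\Phi_s(\xi)$ is defined and

$$|\Phi_s(\xi)-\xi|\le\sigma\quad\text{on }[0,T].\tag{5}$$

Let the leader follow $\xi$, and give the estimate $\xi$ to agents $1,\dots,s$. By the induction hypothesis, $x_0,\dots,x_{s-1}$ stay within $\sigma_+$ of $\xi$. This is an execution, so $\Phi_s(\xi)$ is defined.

Suppose (5) fails, say from below; the other case is symmetric. Then there are $t_0<T$ and $0<\eta<\delta-\sigma_+$ with

$$\Phi_s(\xi)(t_0)<\xi(t_0)-\sigma-\eta.$$

Let $\bar\xi$ equal $\xi$ up to $t_0$ and be constant afterwards. By causality and continuity, there is $t_1\in(t_0,T]$ such that

$$\Phi_s(\bar\xi)<\bar\xi-\sigma-\eta\quad\text{on }[t_0,t_1].\tag{6}$$

Let $\xi'$ equal $\xi$ up to $t_0$, rise linearly by $2\delta$ on $[t_0,t_1]$, and then stay constant. Let the leader follow $\xi'$. Give the estimate $\xi'$ to agents $1,\dots,s-1$, and give $\bar\xi$ to agent $s$. Then $|x_{s-1}-\xi'|\le\sigma_+$.

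The difference $x_{s-1}-\bar\xi$ is thus never below $-\sigma_+$. It is at most $\sigma_+$ up to $t_0$, and it exceeds $\delta$ at $t_1$. Let $t^*\in(t_0,t_1)$ be the first time it equals $\delta-\eta$. All estimation errors are smaller than $\delta$ on $[0,t^*]$, so this is the beginning of an execution. But (6) gives

$$x_{s-1}(t^*)-x_s(t^*)>(\delta-\eta)+(\sigma+\eta)=r,$$

a contradiction. This proves (5), and in particular $\sigma\ge0$.

**Step B (drift).** Fix $0<\kappa<\delta-\sigma$. Keep the leader at $0$, and give agent $s$ the estimate $(\sigma+s\kappa)t/T$. By (5), every estimation error is at most $\sigma+\kappa<\delta$, and $x_M(T)\ge M\kappa$. Using (3) and letting $\kappa\to\delta-\sigma$ gives $M(2\delta-r)\le2r$, which is the claim. ∎

### 3.3 Bounded speed

**Theorem 10.** *Let all agents of $\mathcal R_m$ start at $0$, let $0<v\le V$, and let $T\ge\max\{\delta/v,\,M\delta/(2V)\}$. Suppose a design with $|u_i|\le V$ achieves $r$ in all executions with $|\dot x_0|\le v$ and no follower disturbances. Then*

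$$r\ge\max\Big\{\delta,\ \frac{M\delta v}{4V}\Big\}\ge\frac\delta5\Big(1+\frac{Mv}V\Big).$$

**Proof.** For $0<\kappa<\delta$, the zero estimate is admissible for agent 1 under both leader trajectories $\pm\kappa t/T$. Hence $r\ge\kappa$, and so $r\ge\delta$.

Now fix $0<\tau<\delta/(2V)$. Let $x^0_s$ be the trajectories with a resting leader and exact estimates. Let the leader follow $\pm vt$ instead, and give agent $s$ the estimate $x^0_{s-1}$ on $[0,s\tau]$.

Suppose $x_{s-1}=x^0_{s-1}$ on $[0,(s-1)\tau]$, which holds for $s=1$. Both paths are $V$-Lipschitz, so they differ by at most $2V\tau<\delta$ on $[0,s\tau]$. The estimate is therefore admissible, and causality gives $x_s=x^0_s$ on $[0,s\tau]$.

By induction, $x_M(M\tau)$ is the same for both signs, while $x_0(M\tau)=\pm vM\tau$. Then (3) gives $2r\ge vM\tau$. Let $\tau\to\delta/(2V)$. The last inequality of the theorem is $\max\{1,q/4\}\ge(1+q)/5$. ∎

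## 4. Decentralized Staircase Controller

We return to the general dynamics (1). Choose a tracking tolerance $\varepsilon>0$, put $\mu=\delta+\varepsilon$, and choose a step $L>2\mu$. The *staircase* $S:\mathbb R\to\mathbb R$ is the continuous function that equals $q$ on $[q-\mu,q+\mu]$ for each $q\in L\mathbb Z$ and is affine in between. It is Lipschitz and nondecreasing. For $q\in L\mathbb Z$,

$$s\ge q-\mu\ \Rightarrow\ S(s)\ge q,\qquad s\le q+\mu\ \Rightarrow\ S(s)\le q.\tag{7}$$

Rounding alone would not do, because agents move continuously and must pass between grid points. Property (7) covers these intermediate positions too: a value in a grid cell may be moved within the closed cell, but never out of it.

**Definition 11.** A *plan* assigns to each follower a map $F_i$ of $(y_j)_{j\in\mathcal N_i}$. Each coordinate of $F_i$ is built from the same coordinate of its arguments by finitely many minima, maxima and additions of elements of $L\mathbb Z$. The *planned positions* are $z_i=y_i$ for leaders and $z_i=F_i((z_j)_j)$ for followers. The *depth* $d_i$ is the length of the longest path from $i$ along edges that the plan uses.

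Each $F_i$ is nondecreasing and $1$-Lipschitz in the maximum norm. It commutes with adding a constant to all arguments, and with $\lfloor\cdot\rfloor_L$ and $\lceil\cdot\rceil_L$. These properties hold for the three basic operations and are preserved by composition.

Follower $i$ does not know $z_i$. It computes the reference

$$c_i=F_i\big((S(\hat y^i_j))_{j\in\mathcal N_i}\big).\tag{8}$$

**Lemma 12.** *Fix a time and $\theta\ge0$. Suppose that every $j$ used by $F_i$ satisfies $\|\hat y^i_j-y_j\|_\infty<\delta$ and*

$$\lfloor z_j-\theta\rfloor_L-\varepsilon\le y_j\le\lceil z_j+\theta\rceil_L+\varepsilon.\tag{9}$$

*Then $\lfloor z_i-\theta\rfloor_L\le c_i\le\lceil z_i+\theta\rceil_L$.*

**Proof.** We have $\hat y^i_j\ge\lfloor z_j-\theta\rfloor_L-\mu$, so (7) gives $S(\hat y^i_j)\ge\lfloor z_j-\theta\rfloor_L$. Hence

$$c_i\ge F_i\big((\lfloor z_j-\theta\rfloor_L)_j\big)=\lfloor z_i-\theta\rfloor_L.$$

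The upper bound is symmetric. ∎

### 4.1 Unknown drift, disturbances and leader speed

Choose a positive $\gamma_i\in\mathcal C^1$ with $\gamma_i(0)>\|y_i(0)-c_i(0)\|$ and $\gamma_i\le\varepsilon$ on $[a,b]$. Such a function exists for every initial state if $a>0$. We track (8) with a standard funnel law (Ilchmann et al., 2002):

$$u_i=-g_i(x_i)^\top\frac{e_i}{1-\|e_i\|^2},\qquad e_i=\frac{y_i-c_i}{\gamma_i(t)}.\tag{10}$$

**Theorem 13.** *Let Assumptions 1–3 hold, and let every follower apply (8) and (10) for some plan. Then the closed loop has a unique solution on $[0,T]$, the followers' inputs are bounded, and every agent satisfies*

$$\lfloor z_i\rfloor_L-\varepsilon\le y_i\le\lceil z_i\rceil_L+\varepsilon\quad\text{on }[a,b].\tag{11}$$

**Proof.** Both steps use induction on the depth.

**Step A (the funnels are invariant).** Suppose the agents used by $F_i$ have Lipschitz trajectories, as the leaders do. By Assumption 3, $c_i$ is Lipschitz on $[0,T]$. Agent $i$ then has a unique maximal solution in the region $\|e_i\|<1$, where $x_i$ stays in a fixed compact set.

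On that set, $g_ig_i^\top\succeq\alpha I$ and $\|f_i+w_i-\dot p_i-\dot c_i-\dot\gamma_ie_i\|\le C$ for some $\alpha,C>0$. Therefore

$$\gamma_i\,e_i^\top\dot e_i\le C-\frac{\alpha\|e_i\|^2}{1-\|e_i\|^2}.$$

It follows that $\|e_i\|^2\le\max\{\|e_i(0)\|^2,\,C/(C+\alpha)\}<1$. So the solution exists on $[0,T]$, $u_i$ is bounded, and $x_i$ is Lipschitz.

**Step B (the cells are preserved).** Fix $t\in[a,b]$. Leaders satisfy (11) because $y_i=z_i$. If the agents used by $F_i$ satisfy (11), then Lemma 12 with $\theta=0$ gives $\lfloor z_i\rfloor_L\le c_i\le\lceil z_i\rceil_L$. By Step A, $\|y_i-c_i\|_\infty<\varepsilon$, which gives (11) for agent $i$. ∎

**Corollary 14 (one leader).** *In Theorem 13, suppose there is one leader. Let each follower choose one task neighbor $\pi(i)$ and use $F_i=y_{\pi(i)}$. Then*

$$\|y_i-y_j\|_\infty\le L+2\varepsilon\quad\text{on }[a,b]$$

*for all pairs of agents. Hence any tolerances $r_{ij}>2\delta$ can be met, on every acyclic task graph.*

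**Proof.** Every $z_i$ equals the leader's $y_0$. By (11), all $y_i$ lie in one cube of side at most $L+2\varepsilon$. The only constraint on the parameters is $L>2(\delta+\varepsilon)$, so $L+2\varepsilon$ can be made arbitrarily close to $2\delta$. ∎

For Euclidean predicates, tolerances above $2\delta\sqrt n$ therefore suffice.

With several leaders, the tolerances must also absorb the leaders' spread. Let a *nominal radius* $R_{ij}=R_{ji}\ge0$ be attached to each task edge, and to some pairs of leaders. Suppose these pairs satisfy $\|y_i-y_j\|_\infty\le R_{ij}$ on $[a,b]$, and regard them as additional edges. Order the agents so that the leaders come first and each follower comes after its task neighbors.

Call the radii *extendable* if the following holds for every follower $i$ and all distinct $j,l\in\mathcal N_i$: among the agents preceding $i$, some undirected path joins $j$ to $l$ with total radius at most $R_{ij}+R_{il}$. This is the usual condition for solving difference constraints without backtracking (Dechter et al., 1991). The plan used below is the extension formula of McShane (1934).

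**Corollary 15 (several leaders).** *Let Assumptions 1–3 hold and let the radii be extendable.*

*(i) If all radii lie in $L\mathbb Z$, then (8) and (10), with $F_i=\min_{j\in\mathcal N_i}(y_j+R_{ij})$, meet the tolerances $r_{ij}=R_{ij}+L+2\varepsilon$.*

*(ii) If all radii are equal, or all the required paths can be taken to be single edges, then the tolerances $r_{ij}=R_{ij}+2L+2\varepsilon$ can be met.*

**Proof.** (i) Work in one coordinate, at a time in $[a,b]$. We show along the ordering that $|z_i-z_j|\le R_{ij}$ on every edge. This holds for pairs of leaders.

For a follower $i$ and $j\in\mathcal N_i$, the plan gives $z_i\le z_j+R_{ij}$. It also gives $z_i=z_l+R_{il}$ for some $l\in\mathcal N_i$. Extendability and the induction hypothesis give $z_l\ge z_j-R_{ij}-R_{il}$, which is trivial if $l=j$. Hence $z_i\ge z_j-R_{ij}$.

Now (11) yields

$$y_i-y_j\le\lceil z_j+R_{ij}\rceil_L-\lfloor z_j\rfloor_L+2\varepsilon\le R_{ij}+L+2\varepsilon,$$

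and the same bound holds with $i$ and $j$ exchanged.

(ii) Replace each radius by $\lceil R_{ij}\rceil_L$. Equal radii stay equal, and $\lceil\cdot\rceil_L$ is nondecreasing and subadditive. So extendability is preserved in both cases, and (i) applies. ∎

**Remark 16.** Unequal accuracies combine through their maximum. In Corollary 14, let the edge $(i,\pi(i))$ have accuracy $\delta_i$. Give it its own staircase, whose step is the least integer power of 2 exceeding $2(\delta_i+\varepsilon)$.

Let $o$ be the first agent common to the paths from $i$ and from $j$ to the leader, and let $L$ be the largest step on these paths before $o$. Every such step divides $L$, so each of these staircases satisfies (7), with its own $\mu$, for $q\in L\mathbb Z$. Thus $c_i$ and $c_j$ lie between $\lfloor c_o\rfloor_L$ and $\lceil c_o\rceil_L$, where $c_o=y_o$ if $o$ is the leader. Hence $\|y_i-y_j\|_\infty\le4\delta_{\max}+6\varepsilon$, where $\delta_{\max}$ is the largest $\delta_s$ on those paths.

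### 4.2 Bounded speed

Under (10), each level can multiply velocities by the slope $L/(L-2\mu)$ of the staircase. The inputs may therefore grow exponentially with depth. A saturated law avoids this when $f_i$ and a bound $\|w_i\|_\infty\le W$ are known:

$$u_i=g_i^\top(g_ig_i^\top)^{-1}\Big(\dot p_i-f_i(x_i)-(V+W)\operatorname{sat}\frac{y_i-c_i}{\varepsilon}\Big).\tag{12}$$

**Theorem 17.** *Let Assumptions 1–3 hold, with the error bound valid on all of $[0,T]$. Suppose the leaders satisfy $\|\dot y_i\|_\infty\le v$ with $0<v\le V$, and $\|y_i(0)-z_i(0)\|_\infty\le E$ for all $i$. Put $\tau=L/V$ and*

$$\theta_d(t)=dv\tau+\max\{0,\ E-(V-v)(t-d\tau)\}.$$

*Under (8) and (12), every agent satisfies $\|y_i(t)-z_i(t)\|_\infty\le L+\varepsilon+\theta_{d_i}(t)$ on $[0,T]$.*

**Proof.** The closed loop is $\dot y_i=-(V+W)\operatorname{sat}((y_i-c_i)/\varepsilon)+w_i$, so solutions exist, are unique and are Lipschitz. We prove by induction on the depth that each agent $i$ satisfies (9) with $\theta=\theta_{d_i}(t)$. This implies the theorem and is clear for leaders. By symmetry, it suffices to prove the lower bound in one coordinate.

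Let $d=d_i\ge1$ and $\beta=z_i-\theta_{d-1}$. Since $\theta_d$ increases with $d$, Lemma 12 gives $c_i\ge\lfloor\beta\rfloor_L$. Consequently,

$$\dot y_i\ge V\quad\text{whenever }y_i\le\lfloor\beta\rfloor_L-\varepsilon.\tag{13}$$

The function $z_i$ is $v$-Lipschitz, and $\theta_{d-1}$ decreases at rate at most $V-v$. Hence $\beta(t)-\beta(s)\le V(t-s)$ for $s\le t$. Also $y_i(0)\ge z_i(0)-E\ge\beta(0)$.

Put $t_-=\max\{0,t-\tau\}$ and $\beta_*(t)=\min_{[t_-,t]}\beta$. We claim that

$$y_i(t)\ge\lfloor\beta_*(t)\rfloor_L-\varepsilon.\tag{14}$$

Write $q=\lfloor\beta_*(t)\rfloor_L$. On $[t_-,t]$ we have $\lfloor\beta\rfloor_L\ge q$, so (13) gives

$$y_i(t)\ge\min\{q-\varepsilon,\ y_i(t_-)+V(t-t_-)\}.$$

If $t\le\tau$, then $y_i(0)\ge\beta(0)\ge q$, and (14) follows. If $t>\tau$, then

$$\beta_*(t-\tau)\ge\beta(t-\tau)-V\tau\ge\beta_*(t)-L.$$

So (14) at time $t-\tau$ gives $y_i(t-\tau)\ge q-L-\varepsilon$. Since $V\tau=L$, (14) holds at time $t$. Induction over intervals of length $\tau$ proves the claim.

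Finally,

$$\beta_*(t)\ge z_i(t)-v\tau-\theta_{d-1}(t-\tau)=z_i(t)-\theta_d(t),$$

which completes the induction on the depth. ∎

With one leader and $E=0$, a plan of depth $D$ as in Corollary 14 therefore meets the tolerance

$$2L\,(1+Dv/V)+2\varepsilon.\tag{15}$$

Follower speeds linear in the depth thus keep the loss of order $\delta$. By Theorem 10, they are also necessary for this on the ring.

**Corollary 18.** *In the setting of Section 3 with zero initial states, the infimum of the tolerances achievable on $\mathcal R_m$ satisfies these bounds.*

| Designs | Lower bound | Upper bound |
|---|---|---|
| Relative | $m\delta/2$ | $m\delta/2$ |
| Causal | $2\delta(1-2/m)$ | $2\delta$ |
| Speed-limited, as in Theorem 10 | $\frac15\delta(1+Mv/V)$ | $4\delta(1+Mv/V)$ |

**Proof.** The lower bounds are Theorems 7, 9 and 10. The second upper bound is Corollary 14. The third follows from (15) with $W=0$ and $D=M$, where agent $m-1$ follows the leader.

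For the first, use (10) with $c_s=\hat x^s_{s-1}$ on the chain, and let $c_{m-1}$ be the mean of that agent's two estimates. This design is relative, and Step A of Theorem 13 applies to it. It gives $|x_M-x_0|\le M\mu$. So agent $m-1$ stays within $M\mu/2+\mu=m\mu/2$ of both its task neighbors. Let $\varepsilon\to0$. ∎

## 5. Case Study

The figures in this section are evaluations of the bounds above. Take $\mathcal R_{102}$ with $\delta=1$ cm. Every relative design needs $r\ge51$ cm against worst-case errors, and $r\ge50$ cm with the observer (4). No causal design achieves $1.96$ cm.

Choose $\varepsilon=0.05$ cm and $L=2.2$ cm. Controller (10) then achieves $r=2.3$ cm, and the same value holds for a ring of any size.

To see the mechanism, let the leader rest at $0.9$ cm and let every estimate be $0.99$ cm too large. If each follower moves to its raw estimate, agent 100 ends at $99.9$ cm. With the staircase, agent 1 reads $1.89$ cm. This lies in the flat part $[1.15,3.25]$, so its reference is $2.2$ cm. Every later agent of the chain reads a value in $[3.14,3.24]$ and obtains the same reference.

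If the followers are 100 times faster than the leader, the saturated law (12) achieves $8.9$ cm. If they are only as fast as the leader, every design needs at least $25$ cm over a long horizon.

## 6. Conclusion and Future Work

For maximum-norm formation tasks behind one leader, twice the observer's error bound suffices at any depth, and no smaller factor works on all graphs when the leader's speed is unknown. Accumulation reappears if the feedback uses only relative positions, or if the followers are too slow for the depth of the graph.

Three questions remain open. The first is whether a memoryless law has a depth-independent loss for all extendable radii, beyond the cases in Corollary 15. The second is whether the factor $\sqrt n$ can be avoided by such a law when both errors and tasks use the Euclidean norm. The third is the exact constant in the speed-limited case.
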